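\documentclass[letterpaper,journal,final]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\title{Look-ahead semidefinite programs for online nonlinear control: geometric stability from an unknown common certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai's online controller for input-affine systems satisfies $|x_t|^2\le\bar\gamma(1-1/\bar\gamma)^t|x_0|^2$ if its semidefinite programs (SDPs) stay feasible and a nonsingularity condition holds. We obtain this estimate without either condition, assuming instead that the frozen models share a Lyapunov certificate of level $\bar\gamma$ that the controller does not know. Our controller simulates the exact model ahead using SDPs of fixed size. In every dimension $n\ge2$, it needs one model evaluation per step plus at most $2\bar\gamma^2\log\bar\gamma$ over the whole infinite horizon. At an explicit overhead, $\bar\gamma$ in the estimate can be replaced by any number above $\bar\gamma-n+1$, and this threshold is sharp. In an explicit parameter range with at least $n/2$ inputs, the overhead is optimal up to an absolute constant among deterministic controllers that access the model by evaluation. A second scheme treats smooth plants whose linearizations along trajectories are uniformly stabilizable.
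\end{abstract}

\section{Introduction}

Convex optimization is attractive in feedback design because it returns a controller together with a proof that the controller works. One way to apply it to a nonlinear plant is to write the dynamics as $x_{t+1}=A(x_t)x_t+B(x_t)u_t$ and to solve a linear design problem for the pair frozen at the current state. This is the principle of state-dependent Riccati control \cite{cimen}. Its weakness is that certificates for successive frozen pairs need not combine into a certificate for the plant.

Dai \cite{dai} couples successive SDPs by a Lyapunov inequality and caps their costs at a level $\bar\gamma$. The main result \cite[Thm.~2]{dai} gives
\begin{equation}\label{dai-bound}
|x_t|^2\le\bar\gamma(1-1/\bar\gamma)^t|x_0|^2
\end{equation}
if every SDP is feasible and every certificate $P_t$ has $P_t-I$ nonsingular. Feasibility is the substantial hypothesis. We show that it can fail even under the offline condition proposed to ensure it \cite[Prop.~5]{dai}. Our aim is to obtain \eqref{dai-bound} from a property of the plant, using convex programs only.

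\emph{Related work.}
Recursively feasible SDP controllers are known when the designer has a global convex description of the plant, such as a polytope of models \cite{kbm,lu} or a quadratic constraint on the nonlinearity \cite{wei}. The covariance-constrained controller of \cite{qu} for time-varying linear systems uses no such description but, like \cite{dai}, needs its programs to be feasible. Iterated state-dependent quadratic programs are studied in \cite{kamaldar}. Nonlinear predictive control is stabilizing under weak assumptions \cite{grimm}, but it requires solving nonconvex problems, and stationary points of these problems may fail to stabilize \cite{westenbroek}.

Closest in method are the algorithms that find a Lyapunov function from violated constraints \cite{liberzon}, simulations \cite{kapinski} or counterexamples \cite{ravanbakhsh}. They seek a certificate valid on a whole family or region. We never compute one, and certify only the trajectory that will be followed. Online control with a shrinking set of consistent hypotheses appears in \cite{ho}, where the hypotheses are models. We also borrow cut aggregation from \cite{kiwiel}, a contraction test from \cite{contractive}, and the resisting-oracle argument from \cite{ny}.

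\emph{Contribution.}
Let $n\ge2$ be the state dimension and $g=\bar\gamma-n+1$. As in \cite{dai}, the model is exact and there are no disturbances.

First, suppose that the frozen pairs share an unknown certificate of level $\bar\gamma$. For every $\mu>g$ we achieve \eqref{dai-bound} with $\mu$ in place of $\bar\gamma$ (Theorem~\ref{main}). All programs are feasible, and the total number of model evaluations beyond one per step is at most
\begin{equation}\label{overhead}
E_\mu:=\frac{n\,g\,\mu}{\mu-g}\,\log\frac{\bar\gamma}{n}.
\end{equation}
No $\mu<g$ is achievable. The controller can also be made to coincide with Dai's whenever the latter stays feasible (Corollary~\ref{hybrid}).

Second, we bound this overhead from below for deterministic controllers that access the model by evaluation. With at least $n/2$ inputs and in the parameter ranges of Theorem~\ref{lower}, \eqref{overhead} is optimal up to an absolute constant or, for $\mu=\bar\gamma$, up to a factor $O(\log^2\bar\gamma)$.

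Third, we dispense with the common certificate for plants with Lipschitz Jacobians whose linearizations along trajectories are stabilizable at level $\bar\gamma$. The overhead bound then grows linearly in $|x_0|$ (Theorem~\ref{smooth}).

\emph{Outline.}
Section~\ref{s-pre} recalls Dai's programs and states the problem. Section~\ref{s-design} presents the controllers and Section~\ref{s-lower} the lower bound. Section~\ref{s-case} works out two examples, and Section~\ref{s-end} concludes. The propositions are proved in the Appendix.

\section{Preliminaries and problem statement}\label{s-pre}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\lambda_M$ for the largest eigenvalue and $\succeq$ for the semidefinite order. The $i$th unit vector is $e_i$, and $x(i)=e_i^\top x$. An asterisk stands for a block determined by symmetry. Logarithms are natural. All SDPs are assumed to be solved exactly.

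\subsection{SDP formulation for the frozen pairs}
Consider
\begin{equation}\label{plant}
x_{t+1}=f(x_t)+B(x_t)u_t,\qquad f(x)=A(x)x,
\end{equation}
with $x_t\in\R^n$, $n\ge2$, $u_t\in\R^m$, and $A,B$ continuous. Fix $\bar\gamma>n$ and put
\[
g:=\bar\gamma-n+1,\qquad \rho:=1-1/g .
\]
The frozen constraints of \cite{dai} at a point $x$ are
\begin{subequations}\label{lmi}
\begin{gather}
\begin{bmatrix}P-I&A(x)P+B(x)Y\\ *&P\end{bmatrix}\succeq0,\\
\begin{bmatrix}L&Y\\ *&P\end{bmatrix}\succeq0,\qquad \tr P+\tr L\le\bar\gamma .
\end{gather}
\end{subequations}
Let $\cF(x)$ be the set of symmetric $P$ for which \eqref{lmi} holds with some $Y,L$. We call its elements \emph{certificates} at $x$. It is a compact convex subset of
\[
\cQ:=\{P:\ P\succeq I,\ \tr P\le\bar\gamma\},
\]
and every $P\in\cQ$ satisfies $P\preceq gI$. By Schur complements, $P\succ0$ is a certificate at $x$ if and only if some gain $K=YP^{-1}$ satisfies
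\begin{equation}\label{gain}
A_KPA_K^\top\preceq P-I,\qquad \tr P+\tr(KPK^\top)\le\bar\gamma,
\end{equation}
where $A_K=A(x)+B(x)K$.

\begin{fact}\label{diss}
If $P\succ0$ and \eqref{gain} holds, then
\[
A_K^\top P^{-1}A_K+g^{-2}K^\top K\preceq\rho P^{-1}.
\]
\end{fact}

\emph{Proof.} Let $\lambda=\lambda_M(P)$. Since $\tr P\ge\lambda+n-1$, we have $\|KP^{1/2}\|^2\le g-\lambda$. Since $P-I\preceq(1-1/\lambda)P$, we have $\|P^{-1/2}A_KP^{1/2}\|^2\le1-1/\lambda$. Add these bounds with weights $g^{-2}$ and $1$, and use $(g-\lambda)/g^2\le1/\lambda-1/g$. \qedp

At time $t$, Dai's controller minimizes $\tr P+\tr L$ subject to \eqref{lmi} at $x_t$ and, for $t\ge1$,
\begin{equation}\label{coupling}
x_t^\top P^{-1}x_t\le x_t^\top P_{t-1}^{-1}x_t .
\end{equation}
It takes a minimizer $(P_t,Y_t,L_t)$ and applies $u_t=Y_tP_t^{-1}x_t$. We impose the cap $\bar\gamma$ at $t=0$ too, as the proof of \cite[Thm.~2]{dai} implicitly does. The sharp form of that theorem needs no nonsingularity condition.

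\begin{prop}\label{sharp}
If Dai's programs are feasible at times $0,\dots,t-1$, then $|x_t|^2\le g\rho^t|x_0|^2$. Equality holds for all $t\ge1$ for some $x_0\neq0$ and some smooth plant with $B\equiv0$ and $\bigcap_x\cF(x)\ne\emptyset$, on which all these programs are feasible.
\end{prop}

\emph{Proof.} See Appendix~\ref{a-sharp}. \qedp

\subsection{Problem formulation}
\begin{assum}\label{common}
For some $r\in(0,\infty]$ there is a matrix $P_*$ with $P_*\in\cF(x)$ whenever $|x|\le r$.
\end{assum}

The matrix $P_*$ is unknown, and its gain in \eqref{gain} may depend arbitrarily on $x$. The offline conditions of \cite[Prop.~5, Cor.~1]{dai} imply Assumption~\ref{common}, with a constant gain, on every centered ball in their domain. The assumption also holds for some $r>0$ if \eqref{gain} is solvable at $x=0$ with a strict trace inequality: scale $P$ up slightly and use continuity.

\begin{definition}\label{def}
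An \emph{evaluation} at $y\in\R^n$ returns $A(y)$ and $B(y)$, together with any derivatives of $A,B,f$ that exist at $y$. Consider a deterministic controller that knows $n,m,\bar\gamma$, measures the state, and otherwise accesses the plant only through evaluations at points of its choice. It has \emph{overhead} $E$ if, for every $t$, it has made at most $t+1+E$ evaluations when it applies $u_t$.
\end{definition}

Dai's controller has overhead zero. Given $\mu>g$, put
\[
\sigma:=1-\frac1\mu,\qquad
\eta:=\log\frac\sigma\rho=\int_{1/\mu}^{1/g}\frac{ds}{1-s}\ge\frac{\mu-g}{g\mu}.
\]
We seek a controller with finite overhead that solves only SDPs and guarantees
\begin{equation}\label{goal}
|x_t|^2\le\mu\,\sigma^t|x_0|^2,\qquad t\ge0 .
\end{equation}
The choice $\mu=\bar\gamma$ gives \eqref{dai-bound}. By Proposition~\ref{sharp}, no controller can guarantee \eqref{goal} with $\mu<g$, even with full knowledge of the plant.

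\section{Control design with look-ahead}\label{s-design}

\subsection{One simulated step}
For $P\succ0$, $y\in\R^n$ and $s\ge0$, define
\[
\Phi(P,y,s):=(s+y^\top P^{-1}y)\det P .
\]
If $s>0$, this equals $s\det(P+yy^\top/s)$. Hence $\log\Phi$ is concave in $P$ whenever $(y,s)\ne(0,0)$, the case $s=0$ following by a limit. Its gradient is
\[
G(P,y,s)=P^{-1}-\frac{P^{-1}yy^\top P^{-1}}{s+y^\top P^{-1}y}.
\]
Define the \emph{cut}
\[
\cH(\bar P,y,s):=\{P:\ \tr\big(G(\bar P,y,s)(P-\bar P)\big)\le0\}.
\]
By concavity, every $P\succ0$ in this cut satisfies
\begin{equation}\label{cut}
\Phi(P,y,s)\le\Phi(\bar P,y,s).
\end{equation}
For $P\in\cQ$ all eigenvalues lie in $[1,g]$, so
\begin{equation}\label{sandwich}
\max\Big\{1,\frac{\det P}{g}\Big\}|y|^2\le\Phi(P,y,0)\le|y|^2\det P .
\end{equation}
For a cut $\cH$ that meets $\cQ$, let
\[
W(y,\cH):=\max_{P\in\cQ\cap\cH}\Phi(P,y,0).
\]

A \emph{step} maps a point $y$ and a cut $\cH$ to an input $v$, a successor $y^+$ and a new cut $\cH^+$. It uses one evaluation. Write $f=f(y)$ and $B=B(y)$. If $f=0$, the step returns $(0,0,\cH)$. Otherwise, let the columns of $U$ be an orthonormal basis of $f^\perp$, put $M(P)=P+g^2BB^\top$, and solve
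\begin{subequations}\label{step}
\begin{align}
\max_{P,Y,L,S}\ \ &\det S\cdot\det\big(U^\top M(P)U\big)\\
\text{s.t.}\ \ &\eqref{lmi}\text{ at }y,\qquad P\in\cH,\\
&S\succeq0,\qquad\begin{bmatrix}I_m-S&gB^\top\\ *&M(P)\end{bmatrix}\succeq0 .
\end{align}
\end{subequations}
The hypograph of $X\mapsto(\det X)^{1/k}$ on positive semidefinite $k\times k$ matrices is semidefinite representable \cite[Sec.~4.2]{bn}. Thus \eqref{step} is an SDP whose size depends only on $n$ and $m$. With $\bar P$ taken from any optimal solution, the step returns
\begin{equation}\label{output}
\begin{gathered}
v=-g^2B^\top M(\bar P)^{-1}f,\qquad y^+=f+Bv,\\
\cH^+=\cH(\bar P,y^+,g^{-2}|v|^2).
\end{gathered}
\end{equation}

\begin{prop}\label{p-step}
If $\cF(y)\cap\cH\ne\emptyset$, the step is well defined and
\begin{enumerate}
\item[(a)] $\cF(y)\cap\cH\subseteq\cH^+$;
\item[(b)] $W(y^+,\cH^+)\le\rho\,W(y,\cH)$;
\item[(c)] $|v|\le g|y|$.
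\end{enumerate}
\end{prop}

\emph{Proof.} See Appendix~\ref{a-step}. \qedp

The single linear inequality $P\in\cH$ replaces the coupling \eqref{coupling}. By (a), it never discards a common certificate.

\subsection{The controller and its recursive feasibility}
The controller stores a matrix $\hat P$, initially $(\bar\gamma/n)I$, and the cut
\[
\hat\cH:=\cH(\hat P,0,1)=\{P:\ \tr(\hat P^{-1}P)\le n\}.
\]
A \emph{trial} from the current state $x$ starts with $y_0=x$ and $\cH_0=\hat\cH$. For $k=1,2,\dots$ it performs the step
\[
(y_{k-1},\cH_{k-1})\mapsto(v_{k-1},y_k,\cH_k)
\]
in simulation, until one of the following occurs. We call the final $k$ the length of the trial.
\begin{itemize}
\item \emph{Acceptance:} $|y_k|^2\le\sigma^k|x|^2$. The controller applies $v_0,\dots,v_{k-1}$ to the plant and starts a new trial from $y_k$.
\item \emph{Rejection:} $|y_k|^2>\mu\sigma^k|x|^2$. The controller replaces $\hat P$ by
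\begin{equation}\label{reset}
\hat P':=\arg\max\{\det P:\ P\in\cQ\cap\cH_k\},
\end{equation}
which is again an SDP, and starts a new trial from $x$.
\end{itemize}
A long rejected trial wastes many evaluations. The proof below shows that it also lowers $\log\det\hat P$ in proportion to its length.

\begin{thm}\label{main}
Let Assumption~\ref{common} hold, let $\mu>g$, and let $|x_0|\le r/\sqrt\mu$. Then every program \eqref{step} and \eqref{reset} met by the controller is feasible, the input is defined for all $t\ge0$, and
\[
|x_t|^2\le\mu(1-1/\mu)^t|x_0|^2,\qquad |u_t|\le g|x_t| .
\]
The controller has overhead $E_\mu$, given in \eqref{overhead}, and solves at most $t+1+2E_\mu$ SDPs before applying $u_t$. In particular, \eqref{dai-bound} is achieved with overhead $2\bar\gamma^2\log\bar\gamma$.
\end{thm}

\emph{Proof.} We show that each trial, started at time $t_0$ from $x=x_{t_0}$, begins with
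\begin{equation}\label{inv}
\hat P\in\cQ,\qquad P_*\in\hat\cH,\qquad |x|^2\le\sigma^{t_0}|x_0|^2 .
\end{equation}
This holds for the first trial, where $\hat\cH=\{P:\tr P\le\bar\gamma\}$.

Consider a trial that satisfies \eqref{inv}. Steps are taken only from points with $|y_k|^2\le\mu|x|^2\le r^2$, and at these points $P_*\in\cF(y_k)$. By Proposition~\ref{p-step}(a) and induction, $P_*$ lies in every $\cH_k$, so every step is feasible. By \eqref{cut}, $\det P\le\det\hat P$ on $\cQ\cap\hat\cH$. Proposition~\ref{p-step}(b) and \eqref{sandwich} therefore give
\begin{equation}\label{decay}
W(y_k,\cH_k)\le\rho^k|x|^2\det\hat P .
\end{equation}

If the trial continues past step $k\ge1$, then \eqref{sandwich} and \eqref{decay} give
\[
\sigma^k|x|^2<|y_k|^2\le\rho^k|x|^2\det\hat P ,
\]
so $k\eta<\log\det\hat P$. Since $\det\hat P\ge1$, the trial ends, and its length is at most
\begin{equation}\label{length}
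1+\eta^{-1}\log\det\hat P .
\end{equation}

If the trial is accepted, \eqref{inv} holds for the next trial by the acceptance test. Suppose it is rejected at step $k$. Program \eqref{reset} is feasible because $P_*\in\cQ\cap\cH_k$. Its first-order optimality condition gives $\tr\big((\hat P')^{-1}(P_*-\hat P')\big)\le0$, so \eqref{inv} is preserved. Moreover, by the rejection test and \eqref{sandwich},
\[
\frac{\mu}{g}\,\sigma^k|x|^2\det\hat P'<\Phi(\hat P',y_k,0)\le W(y_k,\cH_k).
\]
Together with \eqref{decay} and $\mu>g$, this yields
\begin{equation}\label{drop}
k\eta<\log\det\hat P-\log\det\hat P' .
\end{equation}
The quantity $\log\det\hat P$ starts at $n\log(\bar\gamma/n)$ and stays nonnegative. Hence only finitely many trials are rejected, and the input is defined for all time.

Let $u_t$ belong to an accepted trial that started at $t_0\le t$ with stored matrix $\hat P$. Since that trial was not rejected,
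\[
|x_t|^2\le\mu\sigma^{t-t_0}|x_{t_0}|^2\le\mu\sigma^t|x_0|^2 .
\]
The input bound is Proposition~\ref{p-step}(c).

It remains to count. Earlier accepted trials used $t_0$ evaluations. Summing \eqref{drop}, the rejected trials used at most
\[
\eta^{-1}\big(n\log(\bar\gamma/n)-\log\det\hat P\big).
\]
Adding \eqref{length} gives at most $t+1+\eta^{-1}n\log(\bar\gamma/n)\le t+1+E_\mu$ evaluations. There is at most one SDP per evaluation and one per rejection, and there are at most $E_\mu$ rejections. For $\mu=\bar\gamma$ we have $\mu-g=n-1\ge n/2$, which gives the last claim. \qedp

The next result contains \cite[Thm.~2]{dai} as its first case.

\begin{cor}\label{hybrid}
For every $\mu>g$ there is one controller with the following properties.
\begin{enumerate}
\item[(a)] If Dai's programs from $x_0$ are feasible at all times, it applies Dai's inputs, and $|x_t|^2\le g\rho^t|x_0|^2$.
\item[(b)] If Assumption~\ref{common} holds and $|x_0|\le r/\sqrt\mu$, it achieves \eqref{goal}.
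\end{enumerate}
In both cases it has overhead $E_\mu+1+\eta^{-1}\log g$.
\end{cor}

\emph{Proof.} Call $t$ a checkpoint if $|x_t|^2\le\sigma^t|x_0|^2$. Simulate Dai's controller from one checkpoint to the next, and then apply the simulated inputs. By Proposition~\ref{sharp}, the simulated states satisfy $|x_t|^2\le g\rho^t|x_0|^2$. So every time $t\ge\eta^{-1}\log g$ that is reached is a checkpoint, and each simulation uses at most $1+\eta^{-1}\log g$ evaluations. If a program is infeasible, discard the current simulation and run the controller of Theorem~\ref{main} from the last checkpoint $t_0$ onward. Then $|x_t|^2\le\mu\sigma^{t-t_0}|x_{t_0}|^2\le\mu\sigma^t|x_0|^2$. \qedp

\emph{On the region of attraction.} For $\mu=\bar\gamma$ the admissible initial states form the ball of radius $r/\sqrt{\bar\gamma}$. This is the form of the estimate obtained for scalar plants in \cite[Thm.~1]{dai}. If $r=\infty$ the result is global, and the overhead depends neither on $x_0$ nor on any modulus of continuity.

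\emph{On the control effort.} The input \eqref{output} does not minimize the frozen cost. Its bound $|u_t|\le g|x_t|$ is weaker than the bound $|u_t|\le\sqrt g\,|x_t|$ that Dai's controller satisfies while it is feasible.

\subsection{Plants without a common certificate}
For smooth plants the certificates may vary freely along trajectories, provided they refer to the Jacobians. The construction combines continuation \cite{sussmann}, correction of trajectories by linear feedback \cite{hauser}, and the summation along paths used for contraction metrics \cite{ccm}. No metric has to be known. Write $z=(x,u)$ and $F(z)=f(x)+B(x)u$.

\begin{assum}\label{diff}
For some $r\in(0,\infty]$ and a known $\Lambda>0$, the Jacobian $DF$ exists and is $\Lambda$-Lipschitz on $\{|z|\le r\}$. For every finite trajectory $z_0,\dots,z_{N-1}$ in this ball, with $[A_k\ B_k]=DF(z_k)$, there are $P_0,\dots,P_N\in\cQ$ and gains $K_k$ such that, for $0\le k<N$,
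\begin{equation}\label{tv}
\begin{gathered}
(A_k+B_kK_k)P_k(A_k+B_kK_k)^\top\preceq P_{k+1}-I,\\
\tr P_k+\tr(K_kP_kK_k^\top)\le\bar\gamma .
\end{gathered}
\end{equation}
\end{assum}

With $Y_k=K_kP_k$, \eqref{tv} is an SDP. It is feasible for large $\bar\gamma$ if the linearizations are uniformly exponentially stabilizable by uniformly bounded gains: take $P_0=I$ and equality in the first line. Put
\[
N=\Big\lceil\frac{2\log g}{\eta}\Big\rceil,\quad \beta=(\rho\sigma)^{1/4},\quad \kappa=\frac{\Lambda g}{2(\beta-\sqrt\rho)} .
\]
At times $0,N,2N,\dots$, let $x$ be the current state and $\nu=\max\{1,\lceil\kappa|x|\rceil\}$. Start from the zero trajectory $z^0$. For $j=1,\dots,\nu$, solve \eqref{tv} along $z^{j-1}$ and simulate the trajectory $z_k^j=(y_k^j,v_k^j)$ given by
\[
y_0^j=jx/\nu,\qquad v_k^j=v_k^{j-1}+K_k(y_k^j-y_k^{j-1}).
\]
Then apply $v_0^\nu,\dots,v_{N-1}^\nu$ to the plant.

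\begin{thm}\label{smooth}
Let Assumption~\ref{diff} hold, let $\mu>g$, and let $|x_0|\le r/\sqrt g$. Then all these programs are feasible and
\[
|x_t|^2+|u_t|^2\le g\,\sigma^t|x_0|^2 .
\]
The controller has overhead $N+N\kappa|x_0|/(1-\sigma^{N/2})$.
\end{thm}

\emph{Proof.} Let $|x|\le r/\sqrt g$. We show by induction on $j$ that
\begin{equation}\label{cont}
|z_k^j|\le\frac j\nu\sqrt g\,\beta^k|x|\ \ (k<N),\quad |y_N^j|\le\frac j\nu\sqrt g\,\beta^N|x| .
\end{equation}
This is clear for $j=0$. If it holds for $j-1$, then $z^{j-1}$ lies in the ball and \eqref{tv} is feasible. Let $\varepsilon_k=|P_k^{-1/2}(y_k^j-y_k^{j-1})|$, so that $\varepsilon_0\le|x|/\nu\le1/\kappa$.

Suppose $\varepsilon_k\le\beta^k\varepsilon_0$. Since $\lambda_M(P_k)+\tr(K_kP_kK_k^\top)\le g$, we have $|z_k^j-z_k^{j-1}|\le\sqrt g\,\varepsilon_k$. Thus $z_k^j$ satisfies \eqref{cont} and lies in the ball. Taylor's formula, $P_{k+1}-I\preceq\rho P_{k+1}$ and $P_{k+1}\succeq I$ give
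\[
\varepsilon_{k+1}\le\sqrt\rho\,\varepsilon_k+\tfrac12\Lambda g\,\varepsilon_k^2\le\beta\varepsilon_k .
\]
Induction on $k$ and $P_N\preceq gI$ prove \eqref{cont}.

Since $\beta^2=\sigma e^{-\eta/2}$, we have $g\beta^{2N}\le\sigma^N$. So $|y_N^\nu|^2\le\sigma^N|x|^2$, and the estimate follows block by block. The block starting at time $iN$ uses $N\nu\le N+N\kappa\sigma^{iN/2}|x_0|$ evaluations, and one evaluation at the origin serves all blocks. Summing gives the overhead. \qedp

\section{Lower bound on the overhead}\label{s-lower}

We return to Assumption~\ref{common}. Call a plant \emph{admissible} if $A$ and $B$ are smooth and the assumption holds with $r=\infty$. Let $E^*$ be the infimum of the overheads of controllers that achieve \eqref{goal} for all admissible plants and all $x_0$. Their computation is not restricted. Theorem~\ref{main} gives $E^*\le E_\mu$.

\begin{prop}\label{p-lower}
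Let $m\ge n/2$ and $g<\mu\le2g$, and let $\ell\ge2$ be an integer with $400n\ell^4\le g$. Put
\begin{gather*}
D=\Big\lceil\frac{2\log g}{\log\ell}\Big\rceil,\qquad J=\Big\lfloor\frac{n-2}{2D}\Big\rfloor,\\
T=\Big\lfloor\frac{g^2\log\ell}{1600n\ell^4+\mu-g}\Big\rfloor-2 .
\end{gather*}
Then $E^*\ge JT-1$.
\end{prop}

\emph{Proof.} See Appendix~\ref{a-lower}. \qedp

\begin{thm}\label{lower}
There are absolute constants $c,g_0>0$ such that the following hold for $g\ge g_0$ and $m\ge n/2$.
\begin{enumerate}
\item[(a)] If $n\ge36$ and $n\sqrt g\le\mu-g\le g$, then
\[
c\,\frac{ng^2\log g}{\mu-g}\le E^*\le E_\mu\le2\,\frac{ng^2\log g}{\mu-g}.
\]
\item[(b)] If $\mu=\bar\gamma$ and $10\log g\le n\le g/6400$, then
\[
c\,\bar\gamma^2/\log\bar\gamma\le E^*\le E_\mu\le2\bar\gamma^2\log\bar\gamma .
\]
\end{enumerate}
\end{thm}

\emph{Proof.} The upper bounds follow from Theorem~\ref{main} and $\bar\gamma/n\le g$.

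For (a), take $\ell=\lfloor(\sqrt g/400)^{1/4}\rfloor$, so that $400n\ell^4\le\mu-g\le g$. Since $\log\ell/\log g\to1/8$, for large $g$ we have $D\le17$ and $J\ge n/72$. Also $T\ge g^2\log\ell/(5(\mu-g))-3$.

For (b), take $\ell=2$. For large $g$ we have $D\le3\log g$ and $J\ge(n-2)/(12\log g)$. Also $T\ge g^2\log2/(25601n)-3$ and $g\le\bar\gamma\le2g$.

In both cases $J\ge1$ and $T\to\infty$ uniformly as $g\to\infty$, so Proposition~\ref{p-lower} gives the claim. \qedp

The proof of Proposition~\ref{p-lower} shows that these evaluations are needed before the first input is applied. In the worst case they cannot be spread over time.

\section{Case study}\label{s-case}

\subsection{Loss of feasibility under a common certificate}
Let $b=1/\sqrt{90}$, $\bar\gamma=300$, $x_0=e_1$, and
\[
A(x)=\diag\big(\tfrac32+\tfrac12\cos\pi x(1),\,0\big),\qquad B=be_1 .
\]
The matrices $P_*=\diag(4/3,1)$ and $K=[-3/(2b)\ \ 0]$ satisfy \eqref{gain} at every $x$, with cost $7/3+270$. They also solve the offline inequality of \cite[Prop.~5]{dai}, with $\bar A=\diag(3/2,0)$, $\Delta=e_1/2$, $\epsilon=4/3$ and $Y=KP_*$. Theorem~\ref{main} gives \eqref{dai-bound} globally.

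Dai's programs, however, become infeasible. Suppose they do not. By \cite[Prop.~1]{dai} and its proof, the unique optimum at $t=0$ consists of the LQR gain and its closed-loop Gramian. The Riccati solution is $\diag(10,1)$ and the closed-loop matrix is $\diag(0.9,0)$, so $P_0=\diag(100/19,1)$.

All states have the form $x_t=\xi_te_1$. As long as $\xi_t\neq0$, \eqref{coupling} gives $e_1^\top P_t^{-1}e_1\le0.19$. With $K_t=Y_tP_t^{-1}$, the Cauchy--Schwarz inequality yields
\[
(bK_te_1)^2\le b^2(K_tP_tK_t^\top)(e_1^\top P_t^{-1}e_1)\le\tfrac{57}{90}<0.8^2 .
\]
Hence $\xi_{t+1}/\xi_t\ge0.7+0.5\cos\pi\xi_t>0$, and $\xi_t$ never vanishes. By Proposition~\ref{sharp}, $\xi_t\to0$. The ratio then eventually exceeds $1.1$, a contradiction.

Thus \cite[Prop.~5]{dai} fails for the controller that uses optimal solutions. Its proof exhibits a constant feasible sequence, but that sequence need not satisfy \eqref{coupling} against the preceding minimizer.

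\subsection{A plant with no common certificate}
Consider
\[
x^+(1)=x(2)+3\sin x(1),\qquad x^+(2)=u .
\]
Suppose some representation had a common certificate $P$ on $\R^2$, at any level. Write $Pe_1=P_{11}(1,\theta)^\top$. At $x=s(1,\theta)^\top$ we have $x^\top P^{-1}x=s^2/P_{11}$, while $y^\top P^{-1}y\ge y(1)^2/P_{11}$ for all $y$. Fact~\ref{diss} then forces $|\theta s+3\sin s|\le|s|$ for all $s$. Taking $s=\pi$ and $s\to0$ gives $|\theta|\le1$ and $|\theta+3|\le1$, which is impossible.

Assumption~\ref{diff} holds with $r=\infty$, $\Lambda=3$ and $\bar\gamma=192$. Along a trajectory with states $y_k$, put $c_k=3\cos y_k(1)$ and $K_k=-c_{k+1}[c_k\ \ 1]$. The closed-loop matrices are $C_k=[1\ \ {-c_{k+1}}]^\top[c_k\ \ 1]$, and $[c_k\ \ 1]C_{k-1}=0$. So $P_0=I$ and $P_{k+1}=I+C_kC_k^\top$ satisfy \eqref{tv}, with $\tr P_k\le102$ and $K_kP_kK_k^\top\le90$. Theorem~\ref{smooth} gives \eqref{dai-bound} from every initial state.

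\section{Conclusions}\label{s-end}

With an exact model, the existence of a common certificate is enough to obtain Dai's geometric estimate from SDPs of fixed size. The price is a finite number of additional model evaluations, whose order is optimal in the range of Theorem~\ref{lower}(a). We leave open the logarithmic gap in Theorem~\ref{lower}(b), lower bounds for plants with few inputs, and the effect of disturbances and model error.

\appendices

\section{Proof of Proposition~\ref{sharp}}\label{a-sharp}
For $t\ge1$, alternating Fact~\ref{diss} and \eqref{coupling} gives
\[
x_t^\top P_{t-1}^{-1}x_t\le\rho^tx_0^\top P_0^{-1}x_0 .
\]
The bound follows from $P_0\succeq I$ and $P_{t-1}\preceq gI$. It is trivial for $t=0$.

For equality, let $B\equiv0$, $P_*=I+(g-1)e_2e_2^\top$ and
\[
A(x)=\sqrt\rho\,e_2\big(\sqrt g\sin\vartheta\;e_1+\cos\vartheta\;e_2\big)^\top,\quad\vartheta=\tfrac\pi2x(1).
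\]
Then $A(x)P_*A(x)^\top=P_*-I$ for all $x$, and $\tr P_*=\bar\gamma$. The solution of this Lyapunov equation is the least solution of the corresponding inequality, so $\cF(x)=\{P_*\}$. Hence all of Dai's programs are feasible, with $P_t=P_*$. From $x_0=e_1$ we obtain $x_t=\sqrt{g\rho^t}\,e_2$ for $t\ge1$. \qedp

\section{Proof of Proposition~\ref{p-step}}\label{a-step}
The case $f=0$ is immediate, so let $f\ne0$. For fixed $P\succ0$ and $M=M(P)$, the largest $S$ allowed in \eqref{step} is
\[
I-g^2B^\top M^{-1}B=(I+g^2B^\top P^{-1}B)^{-1},
\]
and its determinant is $\det P/\det M$. Cramer's rule in the orthonormal basis $(f/|f|,U)$ gives
\[
\det(U^\top MU)=|f|^{-2}(f^\top M^{-1}f)\det M .
\]
Thus \eqref{step} maximizes
\[
h(P):=\big(f^\top M(P)^{-1}f\big)\det P
\]
over the nonempty compact convex set $\cF(y)\cap\cH$, and a maximizer $\bar P$ exists.

By least squares,
\begin{equation}\label{envelope}
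h(P)=\min_{u\in\R^m}\Phi(P,f+Bu,g^{-2}|u|^2),
\end{equation}
with minimizer $u=-g^2B^\top M(P)^{-1}f$. Put $s=g^{-2}|v|^2$, and note that $y^+=\bar PM(\bar P)^{-1}f\ne0$. By \eqref{envelope}, $h(P)\le\Phi(P,y^+,s)$ for all $P\succ0$, with equality at $\bar P$. Both functions are smooth and positive, so
\[
\nabla\log h(\bar P)=G(\bar P,y^+,s).
\]
The first-order optimality condition for $\bar P$ on $\cF(y)\cap\cH$ is therefore (a).

Let $K$ be a gain for $\bar P$ in \eqref{gain}. Inserting $u=Ky$ in \eqref{envelope} and using Fact~\ref{diss}, we obtain
\begin{equation}\label{onestep}
\Phi(\bar P,y^+,s)=h(\bar P)\le\rho\,\Phi(\bar P,y,0).
\end{equation}
For $P\in\cQ\cap\cH^+$, \eqref{cut} and \eqref{onestep} give
\[
\Phi(P,y^+,0)\le\Phi(P,y^+,s)\le\Phi(\bar P,y^+,s)\le\rho\,W(y,\cH),
\]
which is (b). Dividing \eqref{onestep} by $\det\bar P$ gives $s\le y^\top\bar P^{-1}y\le|y|^2$, which is (c). \qedp

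\section{Proof of Proposition~\ref{p-lower}}\label{a-lower}
The hypotheses give $T\ge g(\log2)/5-3\ge1$. Suppose a controller achieves \eqref{goal} with overhead $E<JT-1$. Then $J\ge1$, and at most $JT-1$ evaluations precede $u_0$. We answer the evaluations adaptively so that \eqref{goal} fails. Put
\begin{gather*}
d=JD,\quad R=5\ell,\quad\Omega=200n\ell^4,\quad b=\sqrt\Omega,\\
\lambda=g-\Omega\ge g/2,\qquad\alpha=\sqrt{1-g/\lambda^2}.
\end{gather*}

\emph{Step 1: three kinds of pairs.}
Split the state as $x=(a,z,p,q)$ with $a\in\R^{n-2d-1}$, $z\in\R$ and $p,q\in\R^d$. Only the first $d$ inputs act, and we denote them by $u$. A hidden vector $w\in\R^d$ consists of $J$ blocks, each in the grid $\{0,2R,\dots,2R(\ell-1)\}^D$. Put
\[
\omega=w/\sqrt\lambda,\qquad\tilde p=p-\omega z,\qquad\tilde q=q-\omega z .
\]
We use the following linear pairs, all of which have $a^+=0$ and $q^+=bu$:
\[
\begin{array}{lll}
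\text{start:}&z^+=\alpha\sqrt\lambda\,a(1),&p^+=bu;\\[2pt]
\text{hold:}&z^+=\alpha z,&p^+=\alpha q;\\[2pt]
\text{amplify:}&z^+=\alpha\sqrt{\lambda/6}\;\xi,&p^+=bu.
\end{array}
\]
Here $\xi$ is one coordinate $\tilde p(j)$ or $\tilde q(j)$. The first two pairs do not depend on $w$, and the third depends only on $w(j)$.

\emph{Step 2: a common certificate.}
Let $\Sigma$ be the linear map $(a,z,\tilde p,\tilde q)\mapsto(a,z,p,q)$, and set
\[
\tilde P=\diag(I,\lambda,6I_d,3I_d),\qquad P_*=\Sigma\tilde P\Sigma^\top .
\]
Since $d\le n/2$, we have $2|w|^2\le\Omega/2$ and $7d+1\le\Omega/2$. Hence
\[
\tr P_*=n-1+\lambda+7d+2|w|^2\le\bar\gamma-1 .
\]
Let $\bar\omega=(\omega,\omega)$, so that $|\bar\omega|^2\le\Omega/\lambda\le1$. For $\zeta\in\R$ and $y\in\R^{2d}$ we have $\Sigma^{-\top}(a,\zeta,y)=(a,\zeta-\bar\omega^\top y,y)$. Using $(\zeta-\bar\omega^\top y)^2\le(1+|\bar\omega|^2)(\zeta^2+|y|^2)$, we obtain
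\begin{equation}\label{noise}
\Sigma^{-1}\Sigma^{-\top}\preceq\diag(I,g/\lambda,3I_d,3I_d).
\end{equation}

For each pair, choose the linear feedback $bu=\omega z^+$. Then $\tilde q^+=0$. Also $\tilde p^+=\alpha\tilde q$ for the hold pair and $\tilde p^+=0$ for the others. So the closed-loop matrix $\tilde A$ in the coordinates $(a,z,\tilde p,\tilde q)$ satisfies
\[
\tilde A\tilde P\tilde A^\top\preceq\diag(0,\alpha^2\lambda,3I_d,0).
\]
Adding \eqref{noise} gives $\tilde A\tilde P\tilde A^\top+\Sigma^{-1}\Sigma^{-\top}\preceq\tilde P$, which is the first inequality in \eqref{gain}. The second holds because $\tr(KP_*K^\top)\le|w|^2/b^2\le1$.

The same gains work when a pair is multiplied by a number in $[0,1]$. Suppose such pairs, or the zero pair, are assigned to finitely many distinct points. Multiply them by smooth $[0,1]$-valued bump functions that have disjoint supports and equal one near those points, and add. The result is an admissible plant whose coefficients are constant near each assigned point.

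\emph{Step 3: the answers.}
Let $x_0=e_1$ and assign it the start pair. Every other point receives a pair when it is first evaluated or visited. A point with $z=0$ receives the zero pair. A point with $z\ne0$ has two \emph{tags}, $\sqrt\lambda\,p/z$ and $\sqrt\lambda\,q/z$. If one of its tags differs from $w$ by at least $R$ in a coordinate where $w$ is already fixed, the point receives the corresponding amplify pair. At that point $|\xi|\ge R|z|/\sqrt\lambda$. Otherwise it receives the hold pair.

The blocks of $w$ are fixed in phases. Phase $i$ ends after $T$ new points with $z\ne0$, or once the plant has reached $x_1$ and that point has a pair, whichever comes first. We then fix block $i$ at maximum-norm distance at least $R$ from block $i$ of every tag in that phase. This is possible because each tag excludes at most one grid point and $2T<g^2\le\ell^D$.

At most $JT$ points with $z\ne0$ are assigned up to and including $x_1$, so $J$ phases suffice. We then set any remaining blocks to zero and place all later points in one final phase. By Step~2, the answers given up to any moment are those of an admissible plant. The controller must therefore respect its overhead, and each state it reaches must satisfy \eqref{goal}.

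\emph{Step 4: the trajectory.}
Two hold points that share a tag lie in the same phase. Otherwise the shared tag would be far from the block fixed at the end of the earlier phase, and the later point would have received an amplify pair.

Whatever the input, the first tag of the successor of a hold point equals the second tag of that point. So if $x_1,\dots,x_k$ are hold points, they all lie in the phase of $x_1$. They are distinct, because their $z$-coordinates are $\alpha\sqrt\lambda,\dots,\alpha^k\sqrt\lambda$. Hence $k\le T$, and the trajectory first meets an amplify point at a time $t\le T+1$. Since $\lambda\ge\mu/4$,
\begin{equation}\label{big}
|x_{t+1}|^2\ge\alpha^{2(t+1)}\lambda R^2/6>\mu\,\ell^2\alpha^{2(t+1)} .
\end{equation}

Finally, $\alpha^2\ge1/2$ and
\[
0<\sigma-\alpha^2=\Big(\frac g{\lambda^2}-\frac1g\Big)+\Big(\frac1g-\frac1\mu\Big)\le\frac{8\Omega+\mu-g}{g^2}.
\]
By the choice of $T$,
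\[
(t+1)\log\frac{\sigma}{\alpha^2}\le2(T+2)\,\frac{8\Omega+\mu-g}{g^2}\le2\log\ell .
\]
With \eqref{big} this gives $|x_{t+1}|^2>\mu\sigma^{t+1}|x_0|^2$, contradicting \eqref{goal}. \qedp

\end{document}
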